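\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\run}[1]{\xrightarrow{\,#1\,}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\aco}{aco}

\title[Convergence thresholds for the Natural Greedy Algorithm]{Growth and convergence thresholds\\for the Natural Greedy Algorithm in $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

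\begin{abstract}
The Natural Greedy Algorithm (NGA) of Dereventsov and Webster builds reduced bases in a Banach space with norming functionals in place of best approximations.
We show that it can diverge in the real spaces $\ell_p$ and $L_p[0,1]$ for every $1<p<\infty$, $p\ne2$, and we determine how fast the Kolmogorov widths $d_n$ must decay to prevent this.
Let $\theta=|1/2-1/p|$.
The largest factor by which the residuals can grow in $n$ steps is $n^{(\theta/4+o(1))\log_2n}$.
The residuals tend to zero if $d_n=O(n^{-c\log_2n})$ with $c>\theta/4$, and can be unbounded for each $c<\theta/4$.
The generated subspaces approximate the set if $d_n=o(n^{-\theta})$, and can fail to do so when $d_n$ exceeds $n^{-\theta}$ by only a power of $\log n$.
In every infinite-dimensional real Banach space, type and cotype determine the constant in the growth law within a factor of two.
\end{abstract}

\maketitle

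\section{Introduction}

A reduced basis method replaces a compact subset $\F$ of a Banach space $\X$, such as the solution set of a parametric PDE, by the span $V_n$ of $n$ of its elements.
The best understood selection rule is the Orthogonal Greedy Algorithm (OGA), which adds the element farthest from the current subspace.
Outside Hilbert spaces it is expensive, because each distance is the value of an optimization problem.
In the uniform norm the Empirical Interpolation Method (EIM) of \cite{BMNP} avoids this cost by interpolating.

Dereventsov and Webster \cite{DW} found a rule of the same low cost for an arbitrary norm.
Their Natural Greedy Algorithm (NGA) takes the largest current residual, normalizes it to a vector $g$, and updates every residual by the map $f\mapsto f-F_g(f)g$, where $F_g$ is a norming functional of $g$.
It is the OGA in a Hilbert space and the EIM in the uniform norm.
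It has two errors: the distance $\sigma_n$ from $\F$ to $V_n$, and the size $\tau_n\ge\sigma_n$ of the residuals.
The second is the error of the approximations that the algorithm actually computes.

In \cite[Section~3.3]{DW} it is argued that both errors tend to zero for every compact set, at nearly the rate of the OGA.
That argument takes for granted that the vectors $g$ form a Schauder basis of their closed span.
Without this assumption the estimates contain an exponential factor.
It is therefore not known when the NGA converges, even in the $L_p$-spaces where it performs well numerically.

In this paper we answer this question for real $L_p$-spaces, apart from the borderline cases.
For each $p\ne2$ both errors can fail to converge, and they do so at very different thresholds.
Put $\theta_p=|1/2-1/p|$.
For $\sigma_n$ the critical decay of the Kolmogorov widths is $n^{-\theta_p}$.
For $\tau_n$ no power of $n$ is enough, and the critical decay is $n^{-(\theta_p/4)\log_2n}$.
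The second threshold follows from our main result, the asymptotics of the logarithm of the largest possible growth of $\tau_n$.

The closest earlier work concerns $p=\infty$, where the NGA is Gaussian elimination with complete pivoting.
There Shah and Urschel \cite{SU} recently proved that quasi-polynomial growth occurs.
In that case the norming functional is a single coordinate.
For $1<p<\infty$ it is a nonlinear function of the whole residual, and it must vanish exactly on all later residuals.
Most of our work goes into meeting this constraint.

Section~\ref{sec:oga} fixes the notation and recalls the estimates for the OGA.
Section~\ref{sec:nga} states the results, and Section~\ref{sec:eim} relates them to the EIM and to Gaussian elimination.
The proofs are in Appendix~\ref{sec:proofs}.

\section{The Orthogonal Greedy Algorithm}\label{sec:oga}

Throughout, $\X$ is an infinite-dimensional real Banach space, $\F\subset\X$ is compact, and $\log=\log_2$.
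The Kolmogorov widths are
\[
d_n=d_n(\F)=\inf_{\dim V\le n}\ \sup_{f\in\F}\dist(f,V).
\]
Let $\gamma_n=\gamma_n(\X)$ be the supremum of the Banach--Mazur distances from $n$-dimensional subspaces of $\X$ to $\ell_2^n$.
One always has $\gamma_n\le\sqrt n$, and $\gamma_n(L_p)\le n^{\theta_p}$ by \cite{Le}.

The error of the OGA is non-increasing and tends to zero for every compact set.
If $d_n=O(n^{-\alpha})$, it is $O(n^{-\alpha})$ in a Hilbert space \cite{BCD}.
In a Banach space with $\gamma_n=O(n^\mu)$, $\mu<\alpha$, it is $O(n^{\mu-\alpha})$ up to logarithms \cite{DPW,Wo,Ng}; see \cite{LS} for estimates by entropy numbers.

Let $p_\X$ be the supremum of the Rademacher types of $\X$ and $q_\X$ the infimum of its cotypes.
Define
\[
\theta(\X)=\max\Big\{\frac1{p_\X}-\frac12,\ \frac12-\frac1{q_\X}\Big\},\qquad
\Theta(\X)=\min\Big\{\frac1{p_\X}-\frac1{q_\X},\ \frac12\Big\}.
\]
Then $\theta(\X)\le\Theta(\X)\le2\theta(\X)$.
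The two numbers coincide if $p_\X\in\{1,2\}$ or $q_\X=2$, and both equal $\theta_p$ for $\ell_p$ and $L_p[0,1]$, $1\le p\le\infty$.

We use two classical facts.
First, $\ell_{p_\X}$ and $\ell_{q_\X}$ are finitely representable in $\X$: for all $N$ and $\epsilon>0$ the space $\X$ contains $(1+\epsilon)$-isomorphic copies of $\ell_{p_\X}^N$ and $\ell_{q_\X}^N$ (the Maurey--Pisier theorem \cite{MP}, see \cite[Chapter~13]{MS}).
Second, type $p$ and cotype $q$ imply $\gamma_n=O(n^{1/p-1/q})$ \cite{TJ}, so that
\begin{equation}\label{gamma}
\gamma_n(\X)\le n^{\Theta(\X)+o(1)}.
\end{equation}

\section{The Natural Greedy Algorithm}\label{sec:nga}

For a unit vector $g$ let $F_g\in\X^*$ satisfy $\n{F_g}=F_g(g)=1$.

\begin{definition}[Natural Greedy Algorithm \cite{DW}]
Set $\cR_0=I$. At step $n\ge0$ choose $f_n\in\F$ with
\[
\n{\cR_nf_n}=\tau_n:=\max_{f\in\F}\n{\cR_nf},
\]
and put $g_n=\cR_nf_n/\tau_n$ and $\cR_{n+1}f=\cR_nf-F_{g_n}(\cR_nf)\,g_n$.
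If $\tau_n=0$, the algorithm stops and all later errors are zero.
\end{definition}

Write $V_n=\spn\{f_0,\dots,f_{n-1}\}$ and $\sigma_n=\max_{f\in\F}\dist(f,V_n)$.
By \cite[Section~3.1]{DW}, $\cR_n$ is a linear projector with kernel $V_n$, and $F_{g_k}(g_n)=0$ for $k<n$.
Clearly $\tau_{n+1}\le2\tau_n$ and $\sigma_n\le\min_{k\le n}\tau_k$.
The steps from $N$ onwards form a realization of the NGA on $\cR_N\F$.

Our upper estimates hold for every realization.
Our examples work for any rule $g\mapsto F_g$ fixed in advance, and in them the maximizer $f_n$ is unique at every step.

\subsection{Growth of the residuals}
Let $G_n(\X)$ be the supremum of $\tau_k/\tau_0$ over $0\le k<n$, over all compact sets $\F$ with $\tau_0>0$, and over all realizations.
In a Hilbert space $G_n=1$.

\begin{theorem}\label{thm:growth}
Let $1<p<\infty$, $p\ne2$, and let $\X$ be $\ell_p$ or $L_p[0,1]$. Then
\[
\log G_n(\X)=\frac14\Big|\frac12-\frac1p\Big|\log^2n+O\big((\log n)^{7/4}\big),
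\]
where the implied constant depends only on $p$.
\end{theorem}

\begin{theorem}\label{thm:general}
For every infinite-dimensional real Banach space $\X$,
\[
\frac{\theta(\X)}4\le\liminf_{n\to\infty}\frac{\log G_n(\X)}{\log^2n}\le\limsup_{n\to\infty}\frac{\log G_n(\X)}{\log^2n}\le\frac{\Theta(\X)}4.
\]
In particular, $G_n(\X)=n^{o(\log n)}$ if and only if $p_\X=q_\X=2$.
\end{theorem}

\subsection{Convergence of the residuals}
The same constants decide whether $\tau_n\to0$.

\begin{theorem}\label{thm:residual}
Let $\X$ be an infinite-dimensional real Banach space.
\begin{enumerate}
\item If $d_n(\F)=O(n^{-c\log n})$ with $c>\Theta(\X)/4$, then
\[
\tau_n\le n^{-(c-\Theta(\X)/4-o(1))\log n}.
\]
\item If $0<c<\theta(\X)/4$, there is a compact set $\F\subset\X$ with $d_n(\F)=O(n^{-c\log n})$ and $\sup_n\tau_n=\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:residual}
In $\ell_p$ and $L_p[0,1]$, $1\le p\le\infty$, $p\ne2$, the condition $d_n=O(n^{-c\log n})$ guarantees $\tau_n\to0$ if $c>\theta_p/4$, and does not guarantee that $\tau_n$ is bounded if $c<\theta_p/4$.
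\end{corollary}

\subsection{Convergence of the subspaces}
Much less decay is needed for $\sigma_n$, and no basis constant enters the estimate.

\begin{theorem}\label{thm:rate}
For every $\alpha>0$ and every compact set $\F\subset\X$,
\[
\limsup_{n\to\infty}\frac{n^\alpha\sigma_n}{\gamma_n(\X)}\le(2e)^{1+\alpha}\limsup_{n\to\infty}n^\alpha d_n(\F).
\]
\end{theorem}

In contrast with the OGA, some decay is necessary.

\begin{theorem}\label{thm:diverge}
Let $1<p<\infty$, $p\ne2$, and let $\X$ contain $\ell_p$ isometrically.
There are a constant $C=C(p)$ and a compact set $\F\subset\X$ such that
\[
d_n(\F)=O\big(n^{-\theta_p}\log^Cn\big)\qquad\text{and}\qquad\inf_n\sigma_n>0.
\]
\end{theorem}

Since $L_1[0,1]$, $L_\infty[0,1]$ and $C[0,1]$ contain $\ell_r$ isometrically for all $1<r<2$, we obtain the following.

\begin{corollary}\label{cor:subspace}
In $L_p[0,1]$, $1\le p\le\infty$, $p\ne2$, the condition $d_n=o(n^{-\theta_p})$ guarantees $\sigma_n\to0$.
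For $\alpha<\theta_p$ the condition $d_n=O(n^{-\alpha})$ does not.
\end{corollary}

Thus the convergence statement of \cite{DW} needs an additional hypothesis.
The argument given there is valid when $\{g_n\}$ has a finite basis constant, so this constant is infinite in the examples of Theorems~\ref{thm:residual} and~\ref{thm:diverge}.

\section{Other reduced basis methods}\label{sec:eim}

\subsection{The Empirical Interpolation Method}
With signed point evaluations as norming functionals, the NGA in $C[0,1]$ is the EIM \cite[Section~4.3]{DW}.
Corollaries~\ref{cor:residual} and~\ref{cor:subspace} hold in this space with $\theta_\infty=1/2$.
The estimates for the EIM in \cite{MMT,Li} involve Lebesgue constants, and \cite{LWZ} controls these by changing the algorithm.
Gilles \cite{Gi} obtained rates for the smallest residual of pivoted LU from a determinant.
Theorem~\ref{thm:rate} is an application of that method.

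\subsection{Gaussian elimination}
Applied to the columns of a matrix in the maximum norm, the EIM is Gaussian elimination with complete pivoting, and the $\tau_k$ are the moduli of the pivots.
Wilkinson \cite{Wi} bounded their growth by applying Hadamard's inequality to trailing blocks.
Bisain, Edelman and Urschel \cite{BEU} improved his bound to about $n^{0.144\log n}$, using that different stages of elimination differ by matrices of low rank.
Our upper estimate builds on both ideas.
The lower bound of \cite{SU} has exponent $\frac1{16}\log n$.
At this endpoint Theorem~\ref{thm:general} gives the constant $\frac18$.

\subsection{Concluding remarks}
Our examples are worst cases and do not conflict with the numerical experience of \cite{DW}.
We have not settled the borderline $c=\theta_p/4$ in Corollary~\ref{cor:residual}, the need for the logarithm in Theorem~\ref{thm:diverge}, or the exact growth constant when $\theta(\X)<\Theta(\X)$.

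\appendix
\section{Proofs of main results}\label{sec:proofs}

\subsection{Upper estimates}

\begin{lemma}\label{lem:det}
Let $N\ge0$, $m\ge1$, and let $\delta_j>0$ satisfy $\delta_j\ge d_j(\cR_N\F)$ for $0\le j<m$.
Put $w_i=\frac1m\sum_{j<i}\delta_j^{-1}$. Then
\[
\prod_{k=N}^{N+m-1}\tau_k\le\gamma_m^m\prod_{i=1}^mw_i^{-1}.
\]
\end{lemma}

\begin{proof}
We may assume that $N=0$ and $\tau_{m-1}>0$.
Let $\Phi=(F_{g_i}(f_k))_{0\le i,k<m}$ have singular values $s_1\ge\dots\ge s_m$.
Since $f_k-\tau_kg_k\in\spn\{g_0,\dots,g_{k-1}\}$ and $(F_{g_i}(g_l))$ is unit triangular, $\det\Phi=\prod\tau_k$.

Fix $j$ and $\epsilon>0$, and choose $v_k$ in a common $j$-dimensional subspace with $\n{f_k-v_k}\le\delta_j+\epsilon$.
The span of the vectors $f_k-v_k$ has a Euclidean norm with $\n{x}\le|x|\le\gamma_m\n{x}$.
In an orthonormal basis, $(F_{g_i}(f_k-v_k))$ is a product of two matrices with Frobenius norms at most $\sqrt m$ and $\sqrt m\,\gamma_m(\delta_j+\epsilon)$.
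The product of these numbers bounds its nuclear norm, and it differs from $\Phi$ by a matrix of rank at most $j$.
Hence $\sum_{i>j}s_i\le m\gamma_m\delta_j$, and
\[
\sum_{i=1}^mw_is_i=\frac1m\sum_{j<m}\delta_j^{-1}\sum_{i>j}s_i\le m\gamma_m.
\]
The inequality of arithmetic and geometric means finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Suppose that $d_j\le A(j+1)^{-\alpha}$ for $j\ge j_0\ge1$.
Use these bounds as $\delta_j$, with $\delta_j=\tau_0$ for $j<j_0$, and take $N=0$, $m=n$.
Then $nw_i\ge1/\tau_0$ for all $i$, and $nw_i\ge(i/2)^{1+\alpha}/A$ for $i\ge2j_0$.
As $n!\ge(n/e)^n$, the lemma gives $\sigma_n\le(1+o(1))(2e)^{1+\alpha}A\gamma_nn^{-\alpha}$.
\end{proof}

\begin{proposition}\label{prop:upper}
For every $\X$,
\[
\log G_n\le\frac12\sum_{2^j\le n}\log\gamma_{2^j}+O(\log n\,\log\log n).
\]
\end{proposition}

\begin{proof}
The bound obtained below increases with $n$, so it suffices to estimate $\tau_{n-1}$ when $\tau_0=1\le\tau_{n-1}$.
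Then $1/G_n\le\tau_k\le G_n$ for $k<n$.
Put $\tau_k=1$ for $k<0$, and let $a(m)$ be the mean of $\log\tau_k$ over $n-m\le k<n$.

Let $m\le n$ and $N=n-m$.
For $j\le N$ the range of $\cR_N-\cR_{N-j}$ has dimension $j$.
Therefore $d_j(\cR_N\F)\le\tau_{N-j}\le2\tau_{N-j-1}=:\delta_j$, and this remains true for $j>N$.
Put $w_0=0$ and $u_i=1-w_{i-1}/w_i$.
Then $w_i^{-1}=mu_i\delta_{i-1}$ and
\[
\sum_{i=1}^mu_i\le1+\ln(w_m/w_1)\le1+\ln(nG_n^2)=:\Lambda.
\]
Hence $\prod w_i^{-1}\le\Lambda^m\prod\delta_j$.
Lemma~\ref{lem:det} now gives $a(m)\le\log(2\Lambda\gamma_m)+2a(2m)-a(m)$, that is,
\[
a(m)\le a(2m)+\tfrac12\log(2\Lambda\gamma_m).
\]
If $2m>n$, then $a(2m)\le\log(e\gamma_n)$, by the lemma for the first $n$ steps with all $\delta_j=1$.
Since $a(1)=\log\tau_{n-1}$, summing over the powers of two $m\le n$ gives the assertion with error $O(\log n\,\log\Lambda)$.
The trivial bound $G_n\le2^n$ then yields $\log G_n=O(\log^2n)$, and so $\log\Lambda=O(\log\log n)$.
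\end{proof}

This proves the upper estimates in Theorems~\ref{thm:growth} and~\ref{thm:general}, by $\gamma_n(L_p)\le n^{\theta_p}$ and \eqref{gamma}.

\begin{proof}[Proof of Theorem~\ref{thm:residual}(1)]
Take $\delta_j=A\,2^{-c\log^2(j+1)}$ with $A$ large enough, and use $w_i\ge1/(n\delta_{i-1})$.
The mean of $\log^2(j+1)$ over $j<n$ is at least $\log^2(n/e)$ for $n\ge3$. Thus
\[
\tau_n\le G_{n+1}\min_{k<n}\tau_k\le G_{n+1}\,n\gamma_nA\,2^{-c\log^2(n/e)},
\]
and the upper estimate for $G_{n+1}$ completes the proof.
\end{proof}

\subsection{Building a realization from its end}
From now on $1<p<\infty$, $p\ne2$, and $\theta=\theta_p$.
Constants $C$, and the meaning of ``large'', depend only on $p$.
A \emph{space} is an $L_p$-space over a finite set, hence isometric to some $\ell_p^N$.
An \emph{extension} of a space is a space that contains it isometrically.
Put
\[
J(t)=|t|^{p-1}\operatorname{sgn}t,\qquad[x,y]=\int J(x)\,y,
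\]
and write $x\perp y$ if $[x,y]=0$.
This form is determined by the norm.
It is linear in $y$, additive over $\ell_p$-sums and multiplicative over tensor products.
The relation $\perp$ is not symmetric.
A step of the NGA along $g\ne0$ is the map $r_g(x)=x-\n{g}^{-p}[g,x]\,g$; here $g$ is no longer normalized.
We write $\n{A}=\sup_{x\in A}\n{x}$, and $\aco A$ for the absolutely convex hull of $A$.

\begin{definition}
We write $A\run{\lambda}B$ if, for some $k\ge0$, there are \emph{pivots} $g_0,\dots,g_{k-1}$ and absolutely convex sets $\cK_0,\dots,\cK_k$ such that $\cK_0\subset\aco A$, $B\subset\cK_k$, and
\[
g_j\in\cK_j,\qquad\n{g_j}=\n{\cK_j}\ge\lambda>0,\qquad\cK_{j+1}\subset r_{g_j}(\cK_j)\qquad(j<k).
\]
\end{definition}

Such relations can be scaled and concatenated. We use three further rules.

\smallskip\noindent\textbf{(R1)}
If $\n{S}\le\lambda$ and every pivot is $\perp S$, then $A\cup S\run{\lambda}B\cup S$.
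Indeed, replace $\cK_j$ by $\aco(\cK_j\cup S)$.

\smallskip\noindent\textbf{(R2)}
Let $g_1,\dots,g_k$ be nonzero, with $g_i\perp B$ and $g_i\perp g_j$ for $i<j$.
Suppose that each $f\in B$ has coefficients $c_j(f)$ such that all \emph{tails} $f+\sum_{j\ge i}c_j(f)g_j$ have norm at most $\lambda$. Then
\[
\big\{\lambda g_j/\n{g_j}\big\}_j\cup\Big\{f+\sum\nolimits_jc_j(f)g_j\Big\}_{f\in B}\run{\lambda}B.
\]
Indeed, $r_{g_i}$ fixes the later pivots and turns each $i$-th tail into the next one.
Disjointly supported configurations with the same $\lambda$ can be treated together.

\smallskip\noindent\textbf{(R3)}
A finite or infinite chain $(g_j,\cK_j)$ as in the definition yields a realization of the NGA.
Put $\cR_j=r_{g_{j-1}}\cdots r_{g_0}$.
Taking successive preimages of $g_n$, we find $f_n\in\cK_0$ with $\cR_nf_n=g_n$ and $\cR_jf_n\in\cK_j$ for $j\le n$.
Also $\cR_jf_n=0$ for $j>n$.
Fix $1\ge\beta_0>\beta_1>\dots>1/2$.
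At step $j$, every element of the closure of $\{\beta_nf_n\}$ other than $\beta_jf_j$ has residual at most $\beta_{j+1}\n{g_j}$.
So on this set the NGA must select the $\beta_nf_n$ in order, and $\tau_n=\beta_n\n{g_n}$.

\smallskip
Let $B$ lie in a space $E$, and $A$ in an extension of $E$.
We call a relation $A\run{\lambda}B$ \emph{clean} over $E$ if
\begin{enumerate}
\item[(i)] every pivot is $\perp E$;
\item[(ii)] every $x\in E$ with $x\perp B$ satisfies $x\perp A$.
\end{enumerate}
Property (i) lets us carry other vectors of $E$ along by (R1).
Property (ii) lets us place further pivots from $E$ before the relation.

For $M\ge1$ let $N(r,M)$ be the least $n$ with the following property.
For every space $E$ and every $B\subset E$ with $|B|\le r$ and $\n{B}\le M$, there is a clean relation $A\run{1}B$ with $|A|\le n$ and $\n{A}\le1$.
This function is non-decreasing in both variables.
Clean relations over successive extensions concatenate to a clean relation, so
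\begin{equation}\label{compose}
N(r,MM')\le N\big(N(r,M),M'\big).
\end{equation}

\subsection{Three constructions}
The assumption $p\ne2$ enters through the following random variables.
On $\{1,2,3\}$ with the uniform probability, let $\xi_i$ be proportional to the function equal to $2^{1/(p-1)}$ at $i$ and to $-1$ elsewhere.
Since $2^{1/(p-1)}\ne2$, we can normalize so that
\[
\mathbb E\xi_i=1,\qquad\mathbb EJ(\xi_i)=0,\qquad\xi_1+\xi_2+\xi_3=3.
\]
Put $\xi=\xi_1$.
A superscript $(k)$ indicates a copy that depends on a new independent variable, the $k$-th one.
If $u\in E$, then $u\xi_i^{(k)}\perp y$ for every $y$ that does not depend on that variable.
Moreover $[x,u\xi_i^{(k)}]=[x,u]$ for $x\in E$.

The first construction produces a small amount of growth for arbitrary vectors.

\begin{lemma}\label{lem:amp}
$N(r,M)\le(2M)^Cr$.
\end{lemma}

\begin{proof}
By convexity it suffices to treat $B=\{u_1,\dots,u_r\}$ with $\n{u_k}=1$.
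Put $u_0=u_1$ and
\[
v_k=u_k\xi^{(k)}\oplus(e_k+\xi e_{k+1}),\qquad0\le k\le r,
\]
where the second component lies in $\ell_p^{r+2}(L_p\{1,2,3\})$.
These vectors have a common norm that depends only on $p$.
They satisfy $v_k\perp E$ and $v_k\perp v_l$ for $k<l$, while $[u_k,v_k]=[v_k,v_{k-1}]=1$.

Let $g_k=v_k/\n{v_k}$.
By uniform smoothness of $L_p$, we have $\n{x-cy}\le1-c[x,y]+o(c)$ uniformly over unit vectors $x,y$.
Hence there are $c,\eta\in(0,1)$, depending only on $p$, such that
\[
A=\{(1-\eta)g_0\}\cup\{g_k-cg_{k-1},\ u_k-cg_k:1\le k\le r\}
\]
has $\n{A}=1-\eta$.
The pivot $(1-\eta)g_0$ restores $g_1$.
After that, the pivot $g_k$ restores $u_k$ and $g_{k+1}$ and fixes the other surviving vectors.
No norm exceeds $1$, so $A\run{1-\eta}B$, and the relation is clean.
Thus $N(r,1/(1-\eta))\le3r$, and we iterate \eqref{compose}.
\end{proof}

The second construction replaces arbitrary vectors by a system of our choice.
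An \emph{Auerbach system} is a family of unit vectors with $y_k\perp y_l$ for all $k\ne l$.

\begin{lemma}\label{lem:standard}
For each integer $T\ge2$ there is an integer $D=D(T)\le T^C$ with the following property.
Let $B\subset E$ with $|B|\le r$ and $\n{B}\le1$, and let $y_1,\dots,y_r$ be an Auerbach system in a space $Y$.
Then there is a set $Z$ in an extension $E'$ of $E$, with $|Z|\le3r$ and $\n{Z}\le C2^{-T}$, such that
\[
Z\cup\{Dy_k\otimes e_i:k\le r,\ i\le D\}\run{1}B
\]
in $E'\oplus_p\ell_p^D(Y)$, cleanly over $E$.
\end{lemma}

\begin{proof}
Again let $B$ consist of unit vectors $u_k$.
Put $m=\lceil(16T)^{p/(p-1)}\rceil$, $n=3Tm$ and $\lambda=2n\n{\xi}^p$.
Consider the $n$ indices $\nu=(t,i,d)$ with $1\le t\le T$, $1\le i\le3$, $1\le d\le m$.
Call $t$ the \emph{layer} of $\nu$, and fix a linear order $\prec$ in which higher layers come first.
Put $z_\nu=2^{-t}\xi_i$.

We define vectors $a_\nu\in\ell_p^{D_0}$, $D_0=n(n+1)/2$, using one coordinate for each index and one for each pair.
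In the coordinate of a pair $\nu\prec\mu$, the vector $a_\nu$ equals $1$, the vector $a_\mu$ equals $-[z_\nu,z_\mu]$, and the others vanish.
These entries and $z_\nu$ together have norm at most $\lambda$.
So we can choose the private coordinate of $a_\nu$ to make
\[
\n{z_\nu\oplus a_\nu}=\lambda_t:=\lambda(1+t/T).
\]
Put $g_{k,\nu}=u_kz_\nu^{(k)}\oplus y_k\otimes a_\nu$.
This vector has norm $\lambda_t$ and is $\perp E$.
It is also $\perp g_{l,\mu}$ if $l\ne k$, or if $l=k$ and $\nu\prec\mu$.

Regard the $u_k$ as layer $0$.
Each vector $x$ of a layer $t<T$ has the same first component as a sum $\frac2{|I|}\sum_{\mu\in I}g_{k,\mu}$ over layer $t+1$.
For $x=u_k$ take all of layer $1$ as $I$.
For $x=g_{k,(t,i,d)}$ take $I=\{(t+1,i,d'):d'\le m\}$.
Each coordinate is used by at most two of the $a_\mu$, so every subsum has norm at most
\[
\n{\xi}+\frac2{|I|}\cdot2|I|^{1/p}\cdot2\lambda\le\n{\xi}+8\lambda m^{1/p-1}\le\lambda/T.
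\]
Therefore $x$ minus any subsum has norm at most $\lambda_{t+1}$.

Apply (R2) with the pivots of layer $1$, then of layer $2$, and so on, each time going further back in time.
At layer $t+1$ subtract the above sums from the vectors of layer $t$, and give zero coefficients to the differences formed earlier.
We are left with the layer $T$ and with differences of the form $y_k\otimes a$, $\n{a}\le2\lambda$.
All these vectors lie in the absolutely convex hull of $Z=\{2^{1-T}u_k\xi_i^{(k)}\}$ and the vectors $4\lambda D_0\,y_k\otimes e_i$.
Take $D=\lceil4\lambda D_0\rceil$.
Properties (i) and (ii) are immediate.
\end{proof}

The third construction obtains a large Auerbach system from half as many vectors of half the size, together with vectors that are very small.

\begin{lemma}\label{lem:branch}
Let $r$ be large and $D=D(\lceil\log r\rceil)$.
There are an Auerbach system $y_1,\dots,y_r$ in a space $Y$, and sets $A,Q$ in an extension of $\ell_p^D(Y)$, such that
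\[
A\cup Q\run{1/2}\cY:=\{Dy_k\otimes e_i:k\le r,\ i\le D\},
\]
where $|A|\le r/2$, $\n{A}\le1/2$, $|Q|\le r\log^Cr$ and $\n{Q}\le r^{-\theta}\log^Cr$.
\end{lemma}

\begin{proof}
Let $q$ be a power of two, $b=q^2$, and $2\le L\le b^\theta/6$.
We use the mutually unbiased bases of \cite{WB}.
Choose $L+1$ parallel classes of lines in the plane $\mathbb F_q^2$.
On each line place the $q$ columns of the normalized Walsh matrix of order $q$.
Class $a$ gives an orthogonal matrix $U_a$ of order $b$, $0\le a\le L$, whose columns we order line by line.
Lines of different classes meet in one point, so $U_a^\top U_l$ has entries $\pm1/q$ for $a\ne l$.

Let $\Pi$ be the orthogonal projector onto the span of a final segment of the columns of $U_0$.
It is the restriction to a union of lines of class $0$, plus a projector acting within one such line.
For $l\ge1$ and $a\ne l$ it follows that
\begin{equation}\label{flat}
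\text{all entries of }U_a^\top\Pi U_l\text{ have modulus at most }2/q.
\end{equation}

For $x\in\R^b$ and $\alpha=(\alpha_0,\dots,\alpha_L)$ put $\langle x;\alpha\rangle=\bigoplus_a\alpha_aU_a^\top x\in\ell_p^{L+1}(\ell_p^b)$.
We allow the $\alpha_a$ to be random variables.
Let $w=b^{1-p/2}$, and let $w_{al}=w$ for $a\ne l$ and $w_{ll}=1$.
If $x$ is a column of $U_l$, then
\begin{equation}\label{scalar}
\big[\langle x;\alpha\rangle,\langle x';\alpha'\rangle\big]=(x\cdot x')\sum_aw_{al}\,\mathbb E\,J(\alpha_a)\alpha_a'.
\end{equation}
The pivots will be $g_k=\langle x_k;\alpha\rangle$, where the $x_k$ are the columns of $U_0$ and $\alpha=(\beta,1,\dots,1)$.
The Auerbach system will consist of the normalized vectors $y=\langle x;\alpha^l\rangle$, where $x$ is a column of $U_l$ and $1\le l\le L$.
By \eqref{scalar}, distinct vectors built on the same $U_l$, $l\ge0$, are $\perp$ to each other.

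\emph{Case $p>2$.}
Here $w^{1/p}=b^{-\theta}$.
Take $\beta=1$ and $\alpha^l=e_l-w\xi^{(l)}e_0$.
By \eqref{scalar}, $g_k\perp y$, and the vectors $y$ with different $l$ are $\perp$ to each other.
Also $1\le\n{y}\le C$.
With coefficients $-x\cdot x_k$ the tails are $y-\langle\Pi x;\alpha\rangle$.
Their $l$-th block is $U_l^\top(x-\Pi x)$, which has norm at most $1$ and vanishes for $\Pi=I$.
By \eqref{flat} the other blocks have total norm at most $CLb^{-\theta}$.

\emph{Case $p<2$.}
Here $w^{1/p}=b^\theta$, so $w>L+5$.
Take $\alpha^l=e_l-t\alpha$ with $1/t=L+\beta^p/w$.
By \eqref{scalar} this choice of $t$ gives $g_k\perp y$.
For $\alpha^l$ and $\alpha^{l'}$ with $l\ne l'$, the sum in \eqref{scalar} equals
\[
wt^p\Big(\beta^p\Big(1-\frac1w\Big)-1-\frac1w\Big(L-1+\frac{\beta^p}w\Big)^{p-1}\Big).
\]
This is negative at $\beta=1$ and positive at $\beta=2$, and we choose $\beta\in(1,2)$ where it vanishes.
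We have $\n{y}^p\ge w(L-1)t^p$.
With coefficients $t\,x\cdot x_k$ the tails are $y+t\langle\Pi x;\alpha\rangle$.
By H\"older's inequality, $t\n{\langle\Pi x;\alpha\rangle}\le t\n{\alpha}_pb^\theta\le C\n{y}$.
For $\Pi=I$ the tail is $\langle x;e_l\rangle$, of norm $1\le CLb^{-\theta}\n{y}$.

In both cases the tails have norm at most $C\n{y}$, and the complete sums have norm at most $CLb^{-\theta}\n{y}$.
Let $b$ be the least power of $4$ with $Lb\ge r$, and keep $r$ of the $Lb$ vectors $y$.
Applying (R2) to $D$ disjoint copies, scaled by $D$, we get $P\cup Q\run{1}\cY$ with
\[
|P|=Db,\qquad\n{P}\le C_0D,\qquad|Q|\le Dr,\qquad\n{Q}\le CDLb^{-\theta},
\]
where $C_0$ does not depend on $L$.
Lemma~\ref{lem:amp} and (R1) replace $P$ by a set $A$ with $\n{A}\le1/2$ and $|A|\le D^{C_1}b$, provided that $\n{Q}\le1/2$.
Here $C_1$ does not depend on $L$ either.
Take $L=\lceil8D^{C_1}\rceil\le\log^Cr$.
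Since $r/L\le b<4r/L$, all requirements hold for large $r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:diverge}}
For each large $m$ apply Lemma~\ref{lem:branch} with $r=2^m$.
This gives $A_m\cup Q_m\run{1/2}\cY_m$ in a space $E_m$.
As $|A_m|\le2^{m-1}$, we can apply Lemma~\ref{lem:standard} to $B=A_m$ with $T=m-1$ and the Auerbach system that defines $\cY_{m-1}$.
Using (R1) for $Q_m$, we obtain an extension $E_m'$ of $E_m$, a set $S_m=Q_m\cup Z_m\subset E_m'$, and a relation
\[
\cY_{m-1}\cup S_m\run{1/2}\cY_m\qquad\text{in }E_{m-1}'\oplus_pE_m',
\]
where $|S_m|\le2^mm^C$ and $\n{S_m}\le2^{-\theta m}m^C$.

Fix a large $m_0$ and work in $\R\oplus_p(\bigoplus_{m\ge m_0}E_m')_p$, which is isometric to $\ell_p$.
The pivots of the $m$-th relation are disjoint from all $S_{m'}$ with $m'>m$.
By (R1) the relations with $m>m_0$ concatenate to an infinite chain with pivots of norm at least $1/2$.
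It starts in the absolutely convex hull of $\cY_{m_0}\cup\bigcup_{m>m_0}S_m$.
The closure of this hull is compact, and its widths are $O(n^{-\theta}\log^Cn)$.

Let $\F$ be the set given by (R3), together with a vector $f_*$ of norm $1/4$ in the summand $\R$.
All functionals vanish on $f_*$, and $\tau_n>1/4$, so $f_*$ is never selected.
Hence $\sigma_n\ge\dist(f_*,V_n)=1/4$.

Finally, embed $\ell_p$ isometrically in $\X$.
The widths do not increase.
Norming functionals in $\X$ restrict to the unique ones in $\ell_p$, so the realization does not change. \qed

\subsection{The sharp rate of growth}
We first show that polynomial growth costs only a logarithmic factor in the number of vectors.

\begin{proposition}\label{prop:engine}
$N(r,r^3)\le r\log^Cr$ for large $r$.
\end{proposition}

\begin{proof}
Let $|B|\le r$ and $\n{B}\le1$.
Apply Lemma~\ref{lem:standard} with $T=\lceil\log r\rceil$ and the system of Lemma~\ref{lem:branch}.
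The relation of Lemma~\ref{lem:branch} takes place in a summand disjoint from $E'$.
So we get a clean relation $A\cup S\run{1/2}B$, where $S=Q\cup Z$ and
\[
|A|\le r,\qquad\n{A}\le1/2,\qquad|S|\le r\log^Cr,\qquad\n{S}\le r^{-\theta}\log^Cr.
\]
Repeat this with $A$ in place of $B$, suitably scaled, for a total of $j=\lceil\frac\theta2\log r\rceil$ rounds.
All the sets $S$ have norm at most $2^{-j}$ and are carried along by (R1).
This gives $N(r,r^{\theta/2})\le r\log^Cr$.
Now apply \eqref{compose} a bounded number of times.
\end{proof}

The proposition will remove errors of low rank.
Such errors appear because the Walsh matrix is not rigid, as Alman and Williams \cite{AW} discovered.
Malykhin \cite{Ma1,Ma2} has proved $L_p$ and $\ell_1$ versions of this phenomenon.
We include a proof of the form that we need.

\begin{lemma}\label{lem:walsh}
Let $H=2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, $W=H^{\otimes s}$ and $h=2^s$, with $s$ large.
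\begin{enumerate}
\item $W=W'+W''$, where $\n{W'}_{\ell_1\to\ell_1}\le2^{s^{3/4}}$ and $\operatorname{rank}W''\le h\,2^{-s^{2/5}}$.
\item $\n{W\Pi W}_{\ell_1\to\ell_1}\le s$ for the coordinate projector $\Pi$ onto any final segment of $\{0,1\}^s$ in lexicographic order.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_i$ act as $H$ on the $i$-th factor, and put $\Delta=\sum_i(I-H_i)/2$.
This symmetric matrix has eigenvalues $k=0,\dots,s$ with multiplicities $\binom sk$, and $W=(-1)^k$ on the $k$-th eigenspace.
Also $\n{\Delta}_{\ell_1\to\ell_1}\le2s$.
Let $\pi$ be the Lagrange polynomial that interpolates $(-1)^k$ at the integers with $|k-s/2|\le d:=s^{7/10}$, and put $W'=\pi(\Delta)$.
Lagrange's formula gives $\n{W'}_{\ell_1\to\ell_1}\le(2d+1)(3s)^{2d}$.
Hoeffding's inequality gives $\operatorname{rank}(W-W')\le2he^{-2d^2/s}$.
This proves (1).

A final segment is a disjoint union of at most $s$ subcubes.
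For a subcube, $W\Pi W$ is a tensor product of matrices $I$ and $\frac12\left(\begin{smallmatrix}1&\pm1\\\pm1&1\end{smallmatrix}\right)$, and so has norm $1$.
This proves (2).
\end{proof}

The next proposition is the main step.
Each doubling of the number $b$ of vectors gains almost $b^{\theta/2}$, which matches the recursion in Proposition~\ref{prop:upper}.

\begin{proposition}\label{prop:stage}
Let $s$ be large, $b=4^s$ and $K=\lceil s^{1/3}\rceil$. Then
\[
N\big(b,\ 2^{K(\theta s-3s^{3/4})}\big)\le2^Ks^Cb.
\]
\end{proposition}

\begin{proof}
Put $\Gamma=h^\theta$, $\Lambda=2^{s^{3/4}}$, $\rho=\Lambda^2/\Gamma<1$ and $\epsilon=(2^{p+2}K)^{-1/(p-1)}$.
On $\R^b=\R^h\otimes\R^h$ let $W_1=W\otimes I$ and $W_2=I\otimes W$.
These are commuting symmetric involutions.

\emph{Step 1: a sequence of norms.}
Let $\n{x}_0=\n{x}_p$ if $p<2$, and $\n{x}_0=\Gamma^2\n{W_1W_2x}_p$ if $p>2$.
In both cases the columns of $I$, $W_1$, $W_2$, $W_1W_2$ have norms $1$, $\Gamma$, $\Gamma$, $\Gamma^2$.
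We construct spaces $X_t=(\R^b,\n{\cdot}_t)$, $0\le t\le K$, such that for each column $v$ of these four matrices, $\n{v}_t$ depends only on the matrix and
\begin{equation}\label{fourbases}
[v,x]_t=\n{v}_t^p\,(v\cdot x),\qquad\n{v}_0\le\n{v}_t\le2^{t/K}\n{v}_0.
\end{equation}
For $t=0$ this holds because the nonzero entries of each column have equal moduli.

Given $X_t$ with $t<K$, consider in $X_t\oplus_pX_t$ the vectors
\[
g_j=\big(\Gamma^{-2}W_1W_2e_j,\ \epsilon\Gamma^{-1}W_1e_j\big),\qquad1\le j\le b.
\]
By \eqref{fourbases} they are $\perp$ to each other, and $\n{g_j}\ge1$.
They are also $\perp(-\kappa W_2x,x)$ for all $x$, where
\[
\kappa=(\epsilon\Gamma)^{p-1}\frac{\n{W_1e_j}_t^p}{\n{W_1W_2e_j}_t^p}\le\frac{2^p\epsilon^{p-1}}\Gamma=\frac1{4K\Gamma}.
\]
Let $X_{t+1}$ be the subspace of these pairs, parametrized by $x$.
Then
\[
\n{x}_{t+1}^p=\n{x}_t^p+\kappa^p\n{W_2x}_t^p.
\]
The matrix $W_2$ permutes the four bases, and $\n{W_2v}_t\le2\Gamma\n{v}_t$.
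Since $1+1/(2K)\le2^{1/K}$, property \eqref{fourbases} passes to $t+1$.

\emph{Step 2: one doubling.}
Let $f=(-\kappa W_2e_j,e_j)$ be a standard basis vector of $X_{t+1}$.
Order the $g_k$ lexicographically and use the coefficients $c_k=-(\Gamma/\epsilon)(W_1)_{kj}$.
The tails are
\[
f-\big((\epsilon\Gamma)^{-1}W_2z,\ z\big),\qquad z=W_1\Pi W_1e_j,
\]
where $\Pi$ is the coordinate projector onto a final segment.
By Lemma~\ref{lem:walsh}(2), the coordinates of $z$ have absolute sum at most $s$.
So by \eqref{fourbases} all tails have norm at most $\lambda:=6s/\epsilon$.
Rule (R2) therefore produces the standard basis of $X_{t+1}$ from the vectors
\begin{equation}\label{inputs}
\lambda g_j/\n{g_j}\qquad\text{and}\qquad\big(-(\kappa+(\epsilon\Gamma)^{-1})W_2e_j,\ 0\big).
\end{equation}

Replace $W$ by $W'$ in the coordinates of these vectors.
Each of them changes by an element of $U_0\oplus U_0$, where
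\[
U_0=\operatorname{ran}W''\otimes\R^h+\R^h\otimes\operatorname{ran}W'',\qquad\dim U_0\le2b\,2^{-s^{2/5}}.
\]
The coordinates of the modified vector have absolute sum at most $2\lambda\Lambda/\Gamma\le\rho/2$.
Thus each vector in \eqref{inputs} has the form $x'+u$.
Here $x'$ lies in $\rho/2$ times the absolutely convex hull of the standard bases of the two copies of $X_t$, while $u\in U_0\oplus U_0$ and $\n{u}\le2\lambda$.

\emph{Step 3: $K$ doublings.}
Let $D=D(Ks)\le s^C$ and $E_0=\ell_p^{D2^K}(X_0)$.
By Step 1, $E_0$ contains $D2^{K-t}$ disjoint copies of $X_t$.
Let $\cE_t$ be the union of their standard bases, so that $\cE_{t+1}\subset\spn\cE_t$ and $\n{\cE_t}\le2$.
Put $m=\lfloor b\,2^{-s^{2/5}/2}\rfloor$. For large $s$ we have $m\ge h$ and $m\ge D2^K\dim U_0$.

By downward induction on $t$ we find sets $S_t$ in extensions of $E_0$ such that
\begin{enumerate}
\item[(a)] $\n{S_t}\le2\rho^{K-t}$ and $\rho^{K-t}\cE_t\cup S_t\run{2\rho^{K-t}}\cE_K$;
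\item[(b)] every $x\in E_0$ with $x\perp\cE_t$ satisfies $x\perp S_t$;
\item[(c)] $|S_t|+m\le s^{C_2(K-t)}m$, for a constant $C_2$.
\end{enumerate}
The right side of (c) is at most $b$ for large $s$, because $K\log s=o(s^{2/5})$.

Start with $S_K=\emptyset$.
Given $S_{t+1}$, put $\mu=\rho^{K-t-1}$ and apply Step 2, scaled by $\mu$, in all pairs of copies of $X_t$.
The pivots lie in $E_0$ and are $\perp\cE_{t+1}$.
By (b) they are $\perp S_{t+1}$, so (R1) applies to $S_{t+1}$.
The vectors $u$ from Step 2 lie in a subspace of $\spn\cE_t$ of dimension at most $m$.
By Auerbach's lemma it has a basis of unit vectors $u_i$ whose coordinate functionals have norm one.
Put $B=S_{t+1}\cup\{4m\lambda\mu\,u_i\}$.
The scaled vectors \eqref{inputs} lie in $\aco(\rho\mu\cE_t\cup B)$, and hence
\[
\rho\mu\,\cE_t\cup B\run{2\mu}\mu\cE_{t+1}\cup S_{t+1}.
\]

Let $r=|S_{t+1}|+m$. Then $h\le r\le b$, $|B|\le r$, and $\n{B}/(2\rho\mu)\le2m\lambda\Gamma\le r^3$.
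Proposition~\ref{prop:engine} gives a relation $S_t\run{2\rho\mu}B$, clean over the current extension of $E_0$, with $\n{S_t}\le2\rho\mu$ and $|S_t|\le r(2s)^C$.
This gives (c), and (R1) applied to $\rho\mu\cE_t$ gives (a).
If $x\in E_0$ and $x\perp\cE_t$, then $x\perp\cE_{t+1}$, so $x\perp S_{t+1}$; also $x\perp u_i$ for all $i$.
Thus $x\perp B$, and property (ii) of clean relations gives (b).

\emph{Step 4: conclusion.}
Let $B\subset E$ now be arbitrary, with $|B|\le b$ and $\n{B}\le1$.
By \eqref{fourbases}, the normalized standard basis of $X_K$ is an Auerbach system in $Y=\ell_p^{2^K}(X_0)$.
Apply Lemma~\ref{lem:standard} to it with $T=Ks$.
The vectors $Dy_k\otimes e_i$ lie in $\aco(D\cE_K)$, so we may precede that relation by (a) with $t=0$, scaled by $D$.
The latter takes place in a summand disjoint from $E'$, and $\n{Z}\le2D\rho^K\le1$.
We obtain a clean relation
\[
D\rho^K\cE_0\cup DS_0\cup Z\run{2D\rho^K}B.
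\]
The set on the left has at most $D2^Kb+4b$ elements and norm at most $2D\rho^K$.
Finally, $-\log(2D\rho^K)\ge K(\theta s-3s^{3/4})$ for large $s$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:growth}, \ref{thm:general} and~\ref{thm:residual}}
Only the lower estimates remain.

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Start from a large $s_0$, and put $K_i=\lceil s_i^{1/3}\rceil$.
Let $s_{i+1}$ be the least integer with $4^{s_{i+1}}\ge2^{K_i}s_i^C4^{s_i}$, where $C$ is the constant of Proposition~\ref{prop:stage}.
Then $K_i=2(s_{i+1}-s_i)(1-O(s_i^{-1/4}))$, so
\[
K_i(\theta s_i-3s_i^{3/4})=\theta(s_{i+1}^2-s_i^2)-O\big(s_i^{3/4}(s_{i+1}-s_i)\big).
\]
For large $n$ let $I$ be the last index with $4^{s_I}\le n$; then $s_I=\frac12\log n-O((\log n)^{1/3})$.
Summing over $i<I$ and using \eqref{compose}, we get $N(1,M_n)\le n$, where
\[
\log M_n=\frac\theta4\log^2n-O\big((\log n)^{7/4}\big).
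\]

Take a relation $A\run{1}\{x\}$ with $|A|\le n$, $\n{A}\le1$ and $\n{x}=M_n$.
Append $x$ as a last pivot, with the set $\aco\{x\}$, and apply (R3).
The selected vectors are linearly independent and lie in $\spn A$, so there are at most $n$ of them.
We obtain a set of at most $n$ vectors in some $\ell_p^N$, each selected in turn as the unique maximizer, with
\begin{equation}\label{finite}
\tau_0\le1,\qquad\tau_j>1/2\ \text{ at every step},\qquad\tau_j>M_n/2\ \text{ at the last step}.
\end{equation}
Both $\ell_p$ and $L_p[0,1]$ contain $\ell_p^N$ isometrically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that $\ell_p$ is finitely representable in $\X$, where $1<p<\infty$, $p\ne2$.
Place the set from \eqref{finite} in $(1+\epsilon)$-isomorphic copies of $\ell_p^N$, and pull the norms back to $\R^N$ so that they converge to $\n{\cdot}_p$ as $\epsilon\to0$.
If $x_\epsilon\to x\ne0$, then any norming functionals of the $x_\epsilon$, restricted to the copies, converge to the norming functional of $x$ in $\ell_p^N$.
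This follows from compactness and the uniqueness of the latter.

By induction the operators $\cR_j$ converge, and the strict inequalities that determine the selections persist.
For small $\epsilon$ we therefore obtain \eqref{finite} in $\X$, with $\tau_0\le2$ in place of $\tau_0\le1$.
Hence $G_n(\X)\ge M_n/4$.

If $0<\theta(\X)<1/2$, the Maurey--Pisier theorem provides such a $p$ with $\theta_p=\theta(\X)$.
If $\theta(\X)=1/2$, then $\ell_1$ or $\ell_\infty$ is finitely representable in $\X$.
So is every $\ell_p$ with $1<p<2$, and we let $p\to1$.
If $\theta(\X)=0$, the lower estimate is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:residual}(2)]
As above, choose $1<p<\infty$ and $c'$ such that $\ell_p$ is finitely representable in $\X$ and $c<c'<\theta_p/4$.
Then $\ell_p$ is also finitely representable in every subspace of finite codimension $k$.
To see this, split an almost isometric copy of $\ell_p^{N(k+1)}$ into $N$ blocks of $k+1$ coordinates, and take in each block a unit vector from the subspace.

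Put $\epsilon_m=2^{-c'm^2}$.
For $m\ge m_0$ choose successively a copy $\F_m$ of the set from \eqref{finite} with $n=2^m$, scaled by $\epsilon_m$.
Place it in the common kernel of the norming functionals used on $\F_{m_0},\dots,\F_{m-1}$.
Take $m_0$ so large that $2\epsilon_{m+1}<\epsilon_m/2$ for $m\ge m_0$.
The set $\F=\{0\}\cup\bigcup_m\F_m$ is compact.

The NGA runs through the sets $\F_m$ one after another.
Indeed, while it works on $\F_m$, the earlier sets have zero residuals, and the later sets are unchanged and smaller than every pivot.
The last residual on $\F_m$ is at least $\epsilon_mM_{2^m}/2$, which tends to infinity.
For $2^m\le n<2^{m+1}$ the sets before $\F_m$ have fewer than $n$ elements in total.
Hence $d_n(\F)\le2\epsilon_m=O(n^{-c\log n})$.
\end{proof}

\end{document}
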